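# On the Metrics in Which Noise and Approximation Error Cancel

Claude

*Autonomous unpublished manuscript*

*learning theory, noise, Occam filters, sums of independent random variables*

An Occam filter compresses the noisy samples of a function, with tolerance equal to the strength of the noise. The original analysis of such filters requires a linear metric, one in which noise and error add, and names two: $L_\infty$ and the square of $L_2$. We show that these are the endpoints of a continuous family of norms $\Lambda_p$, $1\le p\le 2$, whose $p$th powers add exactly under symmetric noise. There are no other linear metrics that are monotone and homogeneous. Indeed, if the strength of an independent sum is determined to within a constant factor by the strengths of its terms, then the metric is within a constant factor of some $\Lambda_p$. We also find the exact exponent of convergence of the filter in the new metrics.

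## 1. Introduction

The main result can be described informally as follows. A function $f$ is sampled with additive symmetric noise $\nu$, and $g$ is a candidate approximation to $f$. We can observe the size of the residual $f-g+\nu$, we know the size of $\nu$, and we wish to deduce the size of $f-g$. In $L_\infty$ we subtract, and in $L_2$ we subtract squares. One might expect that no other notion of size permits such a deduction. However, for each $1<p<2$ there is a norm in which we subtract $p$th powers, namely

$$\Lambda_p(X)=\left(c_p\int_0^\infty \log \mathbf E\{\cosh tX\}\,\frac{dt}{t^{p+1}}\right)^{1/p}.$$

This norm tends to $L_\infty$ as $p\to1$ and to $L_2$ as $p\to2$. We prove that the list is now complete, even if linearity is required only up to a constant factor and the triangle inequality is dropped.

The question arises from Natarajan (1994), who shows that sparse approximate interpolation learns functions in the presence of arbitrarily large noise. Section 5 of that paper isolates linearity as the property that its argument needs and treats the two examples above, without asking whether there are more. Later work on denoising by compression, such as Donoho (2002), Weissman and Ordentlich (2005) and Zafari et al. (2025), measures distortion by averaging a loss over the samples. The norms $\Lambda_p$ with $1<p<2$ are not of that form.

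Our classification also concerns the geometry of Banach spaces. Bohnenblust (1940) characterizes the $L_q$ norms by the property that the norm of a sum of *disjoint* elements is determined by the norms of the terms. Zippin (1966) proves a version for bases that allows constant factors, and Claim 3 below follows his argument. Aubrun and Nechita (2011) treat products of independent variables. Theorem 2 is the corresponding statement for *independent sums*.

The spaces that emerge are the Lorentz–Zygmund spaces known from the limiting Sobolev embedding of Hansson (1979) and Brezis and Wainger (1980). That random signs span $\ell_p$ in these spaces is known from work on Rademacher series; see Rodin and Semyonov (1975), Pisier (1981) and Montgomery-Smith (1990). We find that every independent symmetric sequence does so, isometrically after renorming, and that this property characterizes the spaces. Estimates for independent sums in rearrangement invariant spaces are treated in Braverman (1994) and Astashkin (2024). We claim no novelty for the characterization of $L_2$ by two-sided $\ell_2$ estimates.

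Also closely related is the work on additive statistics. Mu et al. (2024) show that a statistic of bounded variables that is exactly additive, and monotone in stochastic dominance, is a mixture of normalized cumulant generating functions. Whitmeyer (2026) shows that on centered variables with a finite moment of a given order, exact additivity and monotonicity in the convex order leave only multiples of the variance. From Mu et al., and from Aubrun and Nechita (2009), we take the idea of comparing long sums through their generating functions. Here we assume neither additivity nor convexity, and the comparison is between absolute values of sums with equal means.

Finally we return to learning. Suppose the noise has mass of order $z^\alpha$ within distance $z$ of its bound. Up to logarithmic factors, the filter in $\Lambda_p$ then guarantees error $m^{-1/\max(2p,\alpha)}$ on $m$ samples, and this exponent is exact. For a standard family of such noise laws, no monotone metric whatever improves on the better of $L_2$ and $L_\infty$. The exponent $\alpha$ is familiar from regression with irregular errors, Jirak et al. (2014). The fourth-root barrier that we meet in $L_2$ is familiar from stopping rules based on residuals, Blanchard et al. (2018).

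## 2. Preliminaries

Random variables are real and bounded unless stated otherwise, and logarithms are natural. A variable $X$ is *symmetric* if $X$ and $-X$ have the same distribution. A *gauge* $L$ assigns a number $L(X)\ge0$ to each $X$ so that:

(a) $L(X)\le L(Y)$ whenever $\mathbf{Pr}\{|X|>a\}\le\mathbf{Pr}\{|Y|>a\}$ for all $a\ge0$.

(b) $L(cX)=|c|L(X)$ for all real $c$.

(c) $L(1)=1$, and $L(X)>0$ unless $X=0$ almost surely.

Every normalized rearrangement invariant norm or quasi-norm is a gauge. In particular, so is $L_q$ for $0<q\le\infty$.

For functions $f,g$ and a distribution $P$ on $[0,1]$, put $L(f,g,P)=L(f(x)-g(x))$, where $x$ is drawn from $P$. For a collection $S$ of examples $(x_i,y_i)$, $1\le i\le m$, put $L(g,S)=L(y_I-g(x_I))$, where $I$ is uniform on $\{1,\dots,m\}$.

A gauge is *linear* if there is a function $F$ such that $L(X+\nu)=F(L(X),L(\nu))$ whenever $\nu$ is symmetric and independent of $X$. This includes every gauge some power of which is additive.

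For $C\ge1$, a gauge is *$C$-linear* if

$$L(X_1+\dots+X_n)\le C\,L(Y_1+\dots+Y_n)$$

for all $n$ and any two sequences of independent symmetric variables with $L(X_i)=L(Y_i)$ for each $i$. By induction, a linear gauge is 1-linear.

For $t\ge0$ let $K_X(t)=\log\mathbf E\{\cosh tX\}$. This function is convex, vanishes at 0, and has Lipschitz constant $L_\infty(X)$. It is strictly increasing if $X\ne0$, and

$$\lim_{t\to0}\frac{K_X(t)}{t^2}=\frac{L_2^2(X)}2,\qquad \lim_{t\to\infty}\frac{K_X(t)}t=L_\infty(X).\tag{1}$$

If $\nu$ is symmetric and independent of $X$, the addition formula for $\cosh$ gives

$$K_{X+\nu}=K_X+K_\nu.\tag{2}$$

We need the following known facts.

**Fact 1:** Birnbaum (1948). If $U_1,\dots,U_n$ are independent and uniform on an interval centered at 0, then $\mathbf{Pr}\{|\sum a_iU_i|>a\}$ is nondecreasing in each $a_i\ge0$.

**Fact 2:** Petrov (1975), Chapter VII. Let $X$ have mean zero, variance $\sigma^2$ and a bounded density, and let $X_i$ be independent copies. Then the density of $(X_1+\dots+X_n)/\sqrt n$ converges uniformly to the normal density of mean zero and variance $\sigma^2$.

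**Fact 3:** Massart (1990). With probability at least $1-2e^{-2mz^2}$, the empirical distribution function of $m$ independent samples is everywhere within $z$ of the true one.

**Fact 4:** Maurer (2003). With probability at least $1-e^{-u}$, the mean of $m$ independent copies of $W\ge0$ is at least $\mathbf E\{W\}-\sqrt{2u\,\mathbf E\{W^2\}/m}$.

## 3. A Family of Linear Metrics

Let $\Lambda_1=L_\infty$ and $\Lambda_2=L_2$. For $1<p<2$ let

$$\Lambda_p^p(X)=c_p\int_0^\infty K_X(t)\,t^{-p-1}dt,\qquad \frac1{c_p}=\int_0^\infty(\log\cosh t)\,t^{-p-1}dt.$$

The integrals converge by (1).

**Theorem 1:** For $1\le p\le2$, $\Lambda_p$ is a gauge and a norm. If $\nu$ is symmetric and independent of $X$, then

$$\Lambda_p^p(X+\nu)=\Lambda_p^p(X)+\Lambda_p^p(\nu).\tag{3}$$

For each $X$, $\Lambda_p(X)$ is continuous in $p$ on $[1,2]$.

**Proof:** Identity (3) follows from (2), by integration when $1<p<2$ and by (1) at the endpoints.

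Let $1<p<2$. Properties (a) and (c) are immediate, and (b) follows from a change of variable in the integral. If $\xi$ is an independent random sign, then $K_X(t)=\log\mathbf E\{e^{t\xi X}\}$, which is convex in $X$ by Hölder's inequality. Hence the set $\{\Lambda_p\le1\}$ is convex, and $\Lambda_p$ is a norm.

Finally, $\Lambda_p^p(X)$ is the average of $K_X(t)/\log\cosh t$ under the probability density $c_pt^{-p-1}\log\cosh t$. By (1), this ratio is bounded and continuous, with limit $L_2^2(X)$ at 0 and limit $L_\infty(X)$ at infinity. The density varies continuously with $p$. Its mass moves to 0 as $p\to2$, and to infinity as $p\to1$. □

The next claim shows that for $1<p<2$, symmetry of the noise is necessary for (3) to hold for all $X$.

**Claim 1:** For $1<p<2$, any variable $\nu$ and any constant $\eta>0$,

$$\Lambda_p^p(\nu+\eta)+\Lambda_p^p(\nu-\eta)\le2\Lambda_p^p(\nu)+2\eta^p,$$

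with equality only if $\nu$ is symmetric.

**Proof:** Let $\theta(t)=\mathbf E\{\sinh t\nu\}/\mathbf E\{\cosh t\nu\}$. The addition formula gives

$$K_{\nu+\eta}(t)+K_{\nu-\eta}(t)=2K_\nu(t)+2K_\eta(t)+\log\left(1-\theta(t)^2\tanh^2t\eta\right).$$

Now integrate. Equality forces $\theta\equiv0$, so that $\nu$ and $-\nu$ have the same moment generating function. □

To identify the norms, let $X^*$ be the decreasing rearrangement of $|X|$ on $(0,1]$, and put

$$I_p(X)=\int_0^1\left(\frac{X^*(z)}{\log(e/z)}\right)^p\frac{dz}z.$$

Let $Z_p$ be the Lorentz–Zygmund space of all variables, bounded or not, with $I_p(X)<\infty$.

**Claim 2:** For $1<p<2$, $\Lambda_p^p(X)$ and $I_p(X)$ agree to within a factor that depends only on $p$.

**Proof:** Let $X\neq0$ and $x(s)=X^*(e^{-s})$. Then $x$ is nondecreasing, and

$$I_p(X)=\int_0^\infty\Big(\frac{x(s)}{1+s}\Big)^pds,\qquad \mathbf E\{\cosh tX\}=\int_0^\infty\cosh(tx(s))\,e^{-s}ds.$$

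Put $w(v)=1/K_X^{-1}(v)$. By Fubini's theorem, $\Lambda_p^p(X)=(c_p/p)\int_0^\infty w(v)^p\,dv$.

Since $K_X(t)\ge tx(s)-(s+1)$, we have $w(s+1)\ge x(s)/(2(s+1))$. Hence $\int w^p\ge2^{-p}I_p(X)$.

For the other direction, let $y(v)=\sup_{s\ge v}x(s)/(1+s)$. Since $x$ is nondecreasing,

$$y(v)^p\le p\int_v^\infty x(s)^p(1+s)^{-p-1}ds.$$

Therefore both $y(0)^p$ and $\int_0^\infty y^p$ are at most $pI_p(X)$.

For every $s$ we have $x(s)\le y(v)(1+s+v)$. At $t_v=1/(2y(v))$ this gives $\mathbf E\{\cosh t_vX\}\le2e^{(1+v)/2}\le e^{v+2}$, and so $w(v+2)\le2y(v)$.

For $t\le t_0$, the power series of $\cosh$ gives

$$K_X(t)\le(t/t_0)^2\left(\mathbf E\{\cosh t_0X\}-1\right)\le4(t/t_0)^2.$$

Thus $w(v)\le4y(0)/\sqrt v$ for $v\le2$. Since $p<2$, these two estimates bound $\int w^p$ by a constant times $I_p(X)$. □

**Example 1:** Suppose $f$ and $g$ differ by 1 on a set of probability $z$ and agree elsewhere. Their distance is $\sqrt z$ in $L_2$ and 1 in $L_\infty$. By Claim 2, it is of order $(\log(e/z))^{1/p-1}$ in $\Lambda_p$. Thus for $1<p<2$, $\Lambda_p$ is not equivalent to any $L_q$.

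## 4. The Classification

In this section we show that the family of Section 3 is complete.

**Theorem 2:** Let $L$ be a $C$-linear gauge. Then there is a unique $p\in[1,2]$ such that for all $X$,

$$C^{-8}\Lambda_p(X)\le L(X)\le C^8\Lambda_p(X).$$

In particular, the linear gauges are exactly the norms $\Lambda_p$, $1\le p\le2$.

In words, the proof first extracts the exponent $p$, and then shows that $L$ must respect inequalities between the functions $K_X$. It ends by adding up copies of $X$ at many scales, which erases all information about $K_X$ other than $\Lambda_p(X)$. We need four claims.

**Claim 3:** There is $p\in[1,2]$ such that for all independent symmetric $X_1,\dots,X_n$,

$$C^{-4}\Big(\sum L^p(X_i)\Big)^{1/p}\le L\Big(\sum X_i\Big)\le C^4\Big(\sum L^p(X_i)\Big)^{1/p}.\tag{4}$$

**Proof:** Let $U,U_1,U_2,\dots$ be independent and uniform on an interval centered at 0, scaled so that $L(U)=1$. For a nonnegative vector $a$, put $\|a\|=L(\sum a_iU_i)$. This quantity is homogeneous, and by Fact 1 it is nondecreasing in each coordinate. By $C$-linearity,

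$$L\Big(\sum X_i\Big)\ \text{ is within a factor } C \text{ of }\ \|(L(X_1),\dots,L(X_n))\|.\tag{5}$$

Let $\lambda(n)=L(U_1+\dots+U_n)$, which is nondecreasing in $n$. Grouping the terms into blocks and using (5), we find that $\lambda(n_1+\dots+n_k)$ is within a factor $C$ of $\|(\lambda(n_1),\dots,\lambda(n_k))\|$. In particular $\lambda(kn)$ is within a factor $C$ of $\lambda(k)\lambda(n)$, and so

$$(\lambda(n)/C)^j\le\lambda(n^j)\le(C\lambda(n))^j.$$

Fix $n\ge2$. By monotonicity, every limit point of $\log\lambda(N)/\log N$ is within $\log C/\log n$ of $\log\lambda(n)/\log n$. As $n$ is arbitrary, there is a single limit point $s$, and $\lambda(n)$ is within a factor $C$ of $n^s$ for all $n$.

Since $\lambda(n)\le nL_\infty(U)$, we have $s\le1$. By the central limit theorem there is $c>0$ such that $\mathbf{Pr}\{|U_1+\dots+U_n|\ge c\sqrt n\}\ge1/2$ for large $n$. Hence $\lambda(n)\ge c\sqrt n\,L(V)$, where $V$ is 0 or 1 with equal probability, and so $s\ge1/2$. Put $p=1/s$.

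Suppose $a_i=n_i^s$ for positive integers $n_i$. In the list

$$\|a\|,\qquad\|(\lambda(n_1),\dots,\lambda(n_k))\|,\qquad\lambda\Big(\sum n_i\Big),\qquad\Big(\sum a_i^p\Big)^{1/p},$$

each entry is within a factor $C$ of the next. So the first is within a factor $C^3$ of the last. Homogeneity extends this to all $a$ with $a_i^p$ rational, and monotonicity extends it to all $a$. Together with (5), this gives (4). □

**Claim 4:** Let $X$ and $Y$ be symmetric with bounded densities, and suppose $K_X\le\rho K_Y$ for some $\rho<1$. Let $X^{(n)}$ and $Y^{(n)}$ denote sums of $n$ independent copies. Then for all sufficiently large $n$,

$$\mathbf{Pr}\{|X^{(n)}|>a\}\le\mathbf{Pr}\{|Y^{(n)}|>a\}\quad\text{for every }a\ge0.$$

**Proof:** Scale so that $L_\infty(Y)=1$, and write $K=K_Y$. By (1), $L_\infty(X)\le\rho$ and $L_2(X)<L_2(Y)$.

Since $Y$ is symmetric, $K'(t)$ and $K''(t)$ are the mean and variance of $Y$ after its distribution is reweighted by $e^{tY-K(t)}$. Hence $K'(0)=0$, $0<K''\le1$, and $K'(t)\to1$ as $t\to\infty$.

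Choose $T$ with $K'(T)=(1+\rho)/2$. Choose $\kappa>0$ with $(1-\rho)K(t)\ge\kappa t^2$ on $[0,T]$. Choose $z_0>0$ such that $\frac34e^{\kappa z^2-4z}\ge1$ for all $z\ge z_0$. Take $n$ large enough that $2/\sqrt n\le(1-\rho)/2$. The case $a=0$ is trivial, and three cases remain.

*Case 1: $a\ge\rho n$.* The left side is zero.

*Case 2: $z_0\sqrt n\le a<\rho n$.* Pick $t\in(0,T]$ with $nK'(t)=a+2\sqrt n$, and put $z=t\sqrt n$. Since $K'(t)\le t$, we have $z\ge z_0$. After reweighting, $Y^{(n)}$ has mean $a+2\sqrt n$ and variance at most $n$. By Chebyshev's inequality, it then lies in $(a,a+4\sqrt n)$ with probability at least $3/4$. Undoing the reweighting,

$$\mathbf{Pr}\{Y^{(n)}>a\}\ge\tfrac34e^{nK(t)-ta-4z}\ge e^{\rho nK(t)-ta}\ge e^{nK_X(t)-ta}\ge\mathbf{Pr}\{X^{(n)}>a\}.$$

Both sums are symmetric, so this suffices.

*Case 3: $a=z\sqrt n$ with $0<z\le z_0$.* Let $N$ be standard normal. By Fact 2,

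$$z^{-1}\left(\mathbf{Pr}\{|X^{(n)}|\le z\sqrt n\}-\mathbf{Pr}\{|Y^{(n)}|\le z\sqrt n\}\right)$$

converges, uniformly in $z$, to

$$z^{-1}\left(\mathbf{Pr}\{L_2(X)|N|\le z\}-\mathbf{Pr}\{L_2(Y)|N|\le z\}\right).$$

The latter is continuous and positive on $(0,z_0]$, with a positive limit at 0. Hence for large $n$ the former is positive on all of $(0,z_0]$. □

**Claim 5:** Let $p$ be as in Claim 3. Let $X_i,Y_j$ be finitely many symmetric variables, and let $w_i,v_j\ge0$. If $\sum w_iK_{X_i}(t)\le\sum v_jK_{Y_j}(t)$ for all $t$, then

$$\sum w_iL^p(X_i)\le C^{8p}\sum v_jL^p(Y_j).$$

**Proof:** Fix an integer $k\ge1$. Let $X$ be the independent sum of $\lfloor kw_i\rfloor$ copies of each $X_i$ and one copy of $U$. Let $Y$ be the independent sum of $\lceil(k+1)v_j\rceil$ copies of each $Y_j$ and two copies of $U$. Both have bounded densities, and $K_X\le\frac k{k+1}K_Y$ by (2).

By Claim 4 and (a), $L(X^{(n)})\le L(Y^{(n)})$ for some $n$. Applying (4) to the individual terms of each sum,

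$$C^{-4p}\,n\Big(1+\sum\lfloor kw_i\rfloor L^p(X_i)\Big)\le C^{4p}\,n\Big(2+\sum\lceil(k+1)v_j\rceil L^p(Y_j)\Big).$$

Divide by $nk$ and let $k\to\infty$. □

**Claim 6:** Let $1\le p\le2$ and $0<\Lambda_p(X)<\Lambda_p(Y)$. Put $k_X(v)=e^{-pv}K_X(e^v)$, and define $k_Y$ likewise. There are $h>0$ and $B\ge0$ such that for all integers $J\ge0$ and all real $v$,

$$\sum_{|j|\le J}k_X(v+jh)\le\sum_{|j|\le J}k_Y(v+jh)+B\,k_Y(v-Jh)+B\,k_Y(v+Jh).\tag{6}$$

**Proof:** By (1), the continuous functions $k_X$ and $k_Y$ are within constant factors of

$$\omega(v)=\min\left(e^{(2-p)v},\,e^{(1-p)v}\right).$$

It is therefore enough to bound the first sum minus the second by a constant times $\omega(v-Jh)+\omega(v+Jh)$.

Suppose $1<p<2$. Then $\omega$ decays geometrically on both sides of 0, and the hypothesis says that $\int k_X<\int k_Y$. As $h\to0$, the Riemann sums of mesh $h$ converge to these integrals, uniformly in the position of the grid. So we can fix $h$ such that

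$$\sum_{j\in\mathbf Z}k_X(v+jh)\le\sum_{j\in\mathbf Z}k_Y(v+jh)\quad\text{for all }v.$$

If $|v|\le Jh$, the difference to be bounded is at most $\sum_{|j|>J}k_Y(v+jh)$. Since $v-Jh\le0\le v+Jh$, this is bounded by two geometric series, of orders $\omega(v-Jh)$ and $\omega(v+Jh)$. If $v>Jh$, all the arguments in (6) are positive, and the first sum alone is bounded by a geometric series of order $\omega(v-Jh)$. The case $v<-Jh$ is symmetric.

Suppose $p=2$, and take $h=1$. By (1) there is $v_0$ such that $k_X\le k_Y$ on $(-\infty,v_0]$. Only arguments above $v_0$ can contribute positively to the difference. The difference is thus at most a constant times the sum of $\omega(v-J+i)$ over those integers $i\ge0$ with $v-J+i>v_0$. As $\omega(v)=\min(1,e^{-v})$, this sum is at most a constant times $\omega(v-J)$.

If $p=1$, then $k_X\le k_Y$ on some interval $[v_0,\infty)$, and $\omega(v)=\min(e^v,1)$. The reflected argument bounds the difference by a constant times $\omega(v+J)$. □

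**Proof of Theorem 2:** Take $p$ from Claim 3. Multiplication by an independent random sign changes neither $L$ nor $\Lambda_p$, so we need consider only symmetric variables.

Let $0<\Lambda_p(X)<\Lambda_p(Y)$. With $t=e^v$ we have

$$e^{pv}k_X(v+jh)=e^{-pjh}K_{e^{jh}X}(t),\qquad e^{-pjh}L^p(e^{jh}X)=L^p(X),$$

and likewise for $Y$. Thus (6), multiplied by $e^{pv}$, is an inequality to which Claim 5 applies. We get

$$(2J+1)L^p(X)\le C^{8p}(2J+1+2B)L^p(Y).$$

Letting $J\to\infty$ gives $L(X)\le C^8L(Y)$.

A random sign multiplied by $c>0$ has value $c$ in both gauges. Use it in place of $Y$, and let $c$ decrease to $\Lambda_p(X)$. This gives the upper bound. Using it in place of $X$ gives the lower bound.

The exponent is unique because a sum of $n$ independent signs has $\Lambda_p$ norm $n^{1/p}$. The last assertion is the case $C=1$, together with Theorem 1. □

We now restate the result for Banach spaces. Two sequences $(X_i)$ and $(Y_i)$ are *equivalent* if $\|\sum a_iX_i\|$ and $\|\sum a_iY_i\|$ agree to within a constant factor for all finitely supported $a$. A norm has the *Fatou property* if $0\le X_n\uparrow X$ implies $\|X_n\|\uparrow\|X\|$, where the norm is infinite outside the space.

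**Corollary 1:** Let $E$ be a rearrangement invariant Banach function space on $[0,1]$ with the Fatou property. All normalized sequences of independent mean zero variables in $E$ are equivalent to one another if and only if $E$ is, up to an equivalent norm, $L_2$, $L_\infty$, or $Z_p$ for some $1<p<2$.

**Proof:** Scale the norm so that it is a gauge, and suppose it is not $C$-linear for any $C$. For each $C=1,2,\dots$ take a pair of finite sequences that violates $C$-linearity. Drop zero terms, normalize, and concatenate independent copies. This yields two normalized sequences that are not equivalent.

Hence, if all such sequences are equivalent, Theorem 2 and Claim 2 identify the norm on bounded variables. The Fatou property then identifies it on all variables.

Conversely, extend $\Lambda_p$ to unbounded variables by its defining formula. By Claim 2 and monotone convergence, it is an equivalent norm on the corresponding space. Identity (3) persists when both variables are symmetric, since (2) then holds with values in $[0,\infty]$.

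If $X$ has mean zero and $X'$ is an independent copy, convexity gives $\Lambda_p(X)\le\Lambda_p(X-X')\le2\Lambda_p(X)$. Apply this to an independent sum and to each of its terms. It follows that every normalized independent mean zero sequence is equivalent to the unit vector basis of $\ell_p$. □

## 5. Learning with the New Metrics

Fix $1<p<2$. The target $f$ and the members of a countable hypothesis class $G$ are measurable functions from $[0,1]$ to $[-1,1]$. The complexity $l(g)$ is the length of $g$ in a prefix-free binary encoding, so that $\sum_g2^{-l(g)}\le1$.

The collection $S$ consists of $m\ge2$ independent examples $(x,f(x)+\nu)$. Here $x$ is drawn from an arbitrary distribution $P$, and $\nu$ is symmetric, independent of $x$, and satisfies $|\nu|\le b$. We say that the noise has *edge exponent* $\alpha\ge1$ if for some $\gamma>0$,

$$\mathbf{Pr}\{|\nu|\ge b-z\}\ge\gamma z^\alpha\quad\text{for }0<z\le1.$$

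Put $u(g)=l(g)+5\log m$ and $\beta=\min(1/2,\,p/\alpha)$.

### 5.1 Upper bounds

Part (i) of the next theorem says that (3) is visible in a finite sample, uniformly over the noise. Part (ii) gives a polynomial rate when the noise has an edge exponent.

**Theorem 3:** With probability at least $1-1/m$, the following hold for all $g\in G$ with $u(g)<m$.

(i) For a constant $A$ depending only on $p$ and $b$,

$$\left|\Lambda_p^p(g,S)-\Lambda_p^p(\nu)-\Lambda_p^p(f,g,P)\right|\le A\left(\log\frac m{u(g)}\right)^{1-p}.$$

(ii) If the noise has edge exponent $\alpha$, then for positive constants $c,A$ depending only on $p,b,\alpha,\gamma$,

$$c\,L_p^p(f,g,P)\le\Lambda_p^p(g,S)-\Lambda_p^p(\nu)+r(g),\qquad r(g)=A\left(\frac{u(g)}m\right)^\beta\log m.$$

**Proof:** Fix $g$, and write $u=u(g)$, $X=f(x)-g(x)$ and $B=b+2$. Let $\hat K$ be the function $K$ for the empirical distribution of the residuals $X+\nu$. The constant $A$ may grow from line to line.

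We shall discard events of total probability at most $(m^2+2)e^{-u}\le2^{-l(g)}/m$. The theorem then follows by summing over $g$.

Apply Fact 3 to $|X+\nu|$ with $z=\sqrt{u/m}$, discarding probability at most $2e^{-u}$. Integration by parts shows that for every $t$, the observed and true means of $\cosh t(X+\nu)$ differ by at most $(\cosh Bt-1)\sqrt{u/m}$. Both means lie in $[1,e^{Bt}]$. Hence, by (2),

$$|\hat K(t)-K_\nu(t)-K_X(t)|\le\min\left(Bt,\ (Bt)^2e^{Bt}\sqrt{u/m}\right).\tag{7}$$

Let $s=\frac14\log(m/u)$. Integrate (7) against $t^{-p-1}$, using the second bound for $Bt\le s$ and the first elsewhere. The result is at most $A(e^{-s}s^{2-p}+s^{1-p})\le2As^{1-p}$. This proves (i).

For (ii), put $\Delta=\hat K-K_\nu$ and $\phi(t)=\mathbf{Pr}\{t|X|\ge2\}$. We bound $\Delta$ from below on three ranges. By (7),

$$\Delta(t)\ge-At^2\sqrt{u/m}\quad\text{for }t\le1.\tag{8}$$

Now let $t\ge1$ and $M(t)=\mathbf E\{\cosh t\nu\}$. The edge condition with $z=1/t$ gives

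$$M(t)\ge\tfrac12\gamma\,t^{-\alpha}e^{tb-1}.\tag{9}$$

Define

$$W=\begin{cases}\cosh t(X+\nu)&\text{if }t|X|<2,\\ 3\cosh t\nu&\text{if }t|X|\ge2\text{ and }X\nu\ge0,\\0&\text{otherwise.}\end{cases}$$

Since $\cosh2>3$, we have $W\le\cosh t(X+\nu)$. By the symmetry of $\nu$, the conditional mean of $W$ given $X$ is at least $M(t)$ when $t|X|<2$, and at least $\frac32M(t)$ otherwise. Hence $\mathbf E\{W\}\ge M(t)(1+\phi(t)/2)$.

Also $W\le e^2\cosh t\nu$, so by (9),

$$\mathbf E\{W^2\}\le e^4e^{tb}M(t)\le(2e^5/\gamma)\,t^\alpha M(t)^2.$$

Let $A_0=2\sqrt{e^5/\gamma}\ge1$. By Fact 4, except with probability $e^{-u}$,

$$e^{\Delta(t)}\ge1+\phi(t)/2-A_0\sqrt{t^\alpha u/m}.\tag{10}$$

Define $T$ by $A_0\sqrt{T^\alpha u/m}=1/2$, and note that $T\le m$. If $T<2$, then $u/m$ exceeds a positive constant, and (ii) holds trivially for large $A$. So assume $T\ge2$.

Impose (10) on a grid in $[1,T]$ that contains $T$, has spacing at most $1/m$, and has at most $m^2$ points. Taking logarithms, at each grid point

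$$\Delta(t)\ge\phi(t)/4-2A_0\sqrt{t^\alpha u/m}.$$

In particular $\Delta(T)\ge-1$. The function $\Delta$ has Lipschitz constant at most $2B$, and $\phi$ is nondecreasing. Rounding $t$ up to the grid therefore gives

$$\Delta(t)\ge\phi(t)/4-A\sqrt{t^\alpha u/m}\quad\text{for }1\le t\le T.\tag{11}$$

For $t\ge T$, convexity and (9) give $\hat K(t)\ge(t/T)\hat K(T)\ge tb-A(t/T)\log T$. Since $K_\nu(t)\le tb$ and $\phi\le1$,

$$\Delta(t)\ge\phi(t)/4-A(t/T)\log T\quad\text{for }t\ge T.\tag{12}$$

Integrate (8), (11) and (12) against $t^{-p-1}$. As $|X|\le2$,

$$\int_1^\infty\phi(t)\,t^{-p-1}dt=\frac{\mathbf E\{|X|^p\}}{p2^p}.$$

The three negative terms contribute at most constant multiples of

$$\sqrt{u/m},\qquad\sqrt{u/m}\,\max(1,T^{\alpha/2-p})\log T,\qquad T^{-p}\log T.$$

By the definition of $T$, each is at most $A(u/m)^\beta\log m$. □

**Corollary 2:** Let the noise have edge exponent $\alpha$. Consider the filter that outputs a shortest $g\in G$ satisfying $\Lambda_p^p(g,S)\le\Lambda_p^p(\nu)+\epsilon^p$. Let $0<\delta<1$, and suppose that some $h\in G$ with $u(h)<m$ satisfies

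$$\Lambda_p^p(f,h,P)+r(h)+b^p/m\le\delta\epsilon^p.$$

Then with probability at least $1-\delta-1/m$, the output exists and satisfies $L_p(f,g,P)\le(2/c)^{1/p}\epsilon$.

**Proof:** Let $V=\Lambda_p^p(h,S)-\Lambda_p^p(\nu)$. By the concavity of the logarithm and (3), $\mathbf E\{V\}\le\Lambda_p^p(f,h,P)$. We always have $V\ge-b^p$, and by Theorem 3 we have $V\ge-r(h)$ except with probability $1/m$. So the positive part of $V$ has mean at most $\delta\epsilon^p$.

By Markov's inequality, $h$ meets the tolerance with probability at least $1-\delta$. In that case $l(g)\le l(h)$, so $r(g)\le r(h)\le\epsilon^p$. Now apply Theorem 3(ii) to $g$. □

For fixed $\delta$, the sample size needed is thus $l(h)\,\epsilon^{-\max(2p,\alpha)}$ up to logarithmic factors. We make no claim about the running time of the filter.

### 5.2 Lower bounds

Let the noise have density proportional to $(1-y^2)^{\alpha-1}$ on $(-1,1)$, where $\alpha\ge1$. This noise has edge exponent $\alpha$, and is uniform when $\alpha=1$. Let the target be $f=0$, and identify each real number with the corresponding constant function.

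**Theorem 4:** For this noise and this target, the following hold.

(i) There is $c>0$ such that for all large $m$ and $0<\eta\le c\,m^{-1/\max(2p,\alpha)}$, with probability at least $c$ one of the functions $g=\pm\eta$ satisfies $\Lambda_p(g,S)\le\Lambda_p(\nu)$.

(ii) For $0<\eta\le(m\log^2m)^{-1/\min(\alpha,4)}$,

$$\mathbf{Pr}\{L(\eta,S)\le\tau\}-\mathbf{Pr}\{L(f,S)\le\tau\}\to0\quad\text{as }m\to\infty,$$

uniformly over such $\eta$, all gauges $L$ and all tolerances $\tau$.

**Proof:** (i) For $|y|<1$ put

$$\psi(y)=c_p\int_0^\infty\left(\frac{\cosh ty}{M(t)}-1\right)t^{-p-1}dt.$$

This function is bounded below and strictly increasing in $|y|$. By Fubini's theorem, $\mathbf E\{\psi(\nu)\}=0$. Since $\log z\le z-1$,

$$\Lambda_p^p(f,S)-\Lambda_p^p(\nu)\le\frac1m\sum_{i=1}^m\psi(\nu_i).\tag{13}$$

As $t\to\infty$, $M(t)$ is asymptotic to a constant times $e^tt^{-\alpha}$. Let $d=1-|y|$ tend to 0. It follows that $\psi(y)$ is asymptotic to a positive constant times $d^{p-\alpha}$ if $\alpha>p$, and is $O(\log(1/d))$ otherwise. Also, $\mathbf{Pr}\{1-|\nu|<d\}$ is asymptotic to a constant times $d^\alpha$.

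If $\alpha<2p$, then $\psi(\nu)$ has finite positive variance, and $\sum\psi(\nu_i)/\sqrt m$ has a normal limit.

If $\alpha\ge2p$, then $\mathbf{Pr}\{\psi(\nu)>z\}$ is asymptotic to a constant times $z^{-\kappa}$, where $\kappa=\alpha/(\alpha-p)\in(1,2]$. Divide $\sum\psi(\nu_i)$ by $m^{1/\kappa}$ if $\kappa<2$, and by $\sqrt{m\log m}$ if $\kappa=2$. By the limit theorem for such tails, Feller (1971), Section XVII.5, the quotient converges in distribution to a nondegenerate stable law of mean zero. Note that $1-1/\kappa=p/\alpha$.

In every case the limit law gives positive mass to the negative reals. So for some $c'>0$ and all large $m$, the right side of (13) is at most $-c'm^{-\beta}$ with probability at least $c'$.

Apply Claim 1 to the empirical distribution of the $\nu_i$. One of $g=\pm\eta$ then satisfies $\Lambda_p^p(g,S)\le\Lambda_p^p(f,S)+\eta^p$. On the event just described, this is at most $\Lambda_p^p(\nu)$ whenever $\eta^p\le c'm^{-\beta}$. Since $\beta/p=1/\max(2p,\alpha)$, part (i) follows.

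(ii) Let $q$ be the density of $\nu$, and let $q_\eta(y)=(q(y+\eta)+q(y-\eta))/2$. A gauge depends only on the absolute values of the residuals. The two probabilities are therefore those of a single event, under $m$ samples from $q_\eta$ and from $q$ respectively. They differ by at most $\sqrt{mH}$, where $H=\int(\sqrt{q_\eta}-\sqrt q)^2$.

Where $d=1-|y|\ge2\eta$, Taylor's theorem gives $|q_\eta-q|=O(\eta^2d^{\alpha-3})$. There the integrand is at most $(q_\eta-q)^2/q=O(\eta^4d^{\alpha-5})$. On the rest of the line, both densities have mass $O(\eta^\alpha)$. Hence

$$H=O\left(\eta^{\min(\alpha,4)}\log(1/\eta)\right),$$

and $mH=O(1/\log m)$. □

The constants $\pm2^{-k}$ can be encoded in $O(k)$ bits, and the theorem can be applied with $k=O(\log m)$. Thus part (i) shows that the power of $m$ in Theorem 3(ii) cannot be improved.

### 5.3 Choosing a metric for filtering

In a filter, the compressor may return any short function that meets the tolerance. We compare the errors that this guarantees, for the noise of Section 5.2.

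In $L_2$, Hoeffding's inequality and a sum over $g$ give, with high probability,

$$\left|L_2^2(g,S)-L_2^2(\nu)-L_2^2(f,g,P)\right|=O\big(\sqrt{u(g)/m}\big).$$

A slack of order $\sqrt{\log m/m}$ in the squared tolerance therefore admits the target, and guarantees error $O((u(g)/m)^{1/4})$. The proof of Theorem 4(i), with $\psi(y)=y^2-\mathbf E\{\nu^2\}$ and the parallelogram law, shows that this exponent is exact.

In $L_\infty$ with tolerance $b$, the target is always admitted. With $X=f(x)-g(x)\neq0$, an example rejects $g$ whenever $X\nu\ge0$ and $|\nu|\ge b-|X|/2$. This has probability at least $\gamma2^{-\alpha-1}\mathbf E\{|X|^\alpha\}$. Summing over $g$, with high probability every admitted $g$ has $L_\alpha(f,g,P)=O((u(g)/m)^{1/\alpha})$.

Ignoring logarithms and the complexity of the output, the guarantees on the $L_1$ error are as follows.

| Metric of the filter | Error guaranteed by $m$ samples |
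|---|---|
| $L_\infty$ | $m^{-1/\alpha}$ |
| $\Lambda_p$, $1<p<2$ | $m^{-1/\max(2p,\alpha)}$ |
| $L_2$ | $m^{-1/4}$ |
| Any gauge, with a tolerance that admits the target with probability bounded away from 0 | no better than $m^{-1/\min(\alpha,4)}$ |

On uniform noise, every $\Lambda_p$ with $p<2$ improves on $L_2$. For $1<p<2$ it also retains the uniformity over all bounded symmetric noise given by Theorem 3(i). The metric $L_\infty$ has no such uniformity, as is seen from noise that equals $\pm b$ with probability $1/m^2$ and is zero otherwise.

If $\alpha$ is known, however, the last row shows that one of the two endpoints is optimal among all gauges, linear or not. It is $L_\infty$ when $\alpha\le4$, and $L_2$ when $\alpha\ge4$.

## 6. Conclusion

The two metrics for which Occam filtering was first analyzed are the ends of a single curve of linear metrics, and every gauge that is linear up to a constant factor is equivalent to a point on that curve. The interior points are renormings of classical Lorentz–Zygmund spaces. Each yields a filter, whose exponent of convergence we determined for noise with a power-law edge.
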